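# A Short Convergence Proof, with a Corrected Rate, for Mini-batch SARAH with Barzilai-Borwein Step-Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang, Wang, Peng and Zhou state that their MB-SARAH-BB method reduces the expected squared gradient norm of a strongly convex finite sum at the rate $1/b$ per epoch, where $b$ is the batch size. We show that this statement is false, so it cannot be proved at full strength. We then give a short, self-contained proof of linear convergence for the same algorithm under the same parameter condition, with the smoothness constant taken to be common to all components. The proof recovers the stated inequality when $b\ge\kappa\ln(6b-5)$, where $\kappa$ is the condition number, provided the first step lies in the range of the later ones. This threshold is sharp up to an absolute constant. A second short argument gives the rate $17/(b\sqrt\tau)$ for every $\kappa$, where $\tau$ is the weight of the long BB step. The dependence on $\tau$ cannot be removed.

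**Keywords:** Finite sums, Mini batches, SARAH algorithm, BB step-size, Last iterate

**MSC Classification:** 90C15 · 90C25 · 90C30

## 1 Introduction

Training a model by regularized least squares or logistic regression leads to the problem

$$\min_{w\in\mathbb R^d}P(w)=\frac1n\sum_{i=1}^n f_i(w).\tag{1}$$

We take each $f_i$ to be convex and $L$-smooth and $P$ to be $\mu$-strongly convex, and we write $\kappa=L/\mu$.

For large $n$, the SARAH method [1] and its mini-batch form MB-SARAH [2] compute one full gradient per epoch and update it with sampled differences. Their original analyses restart from a random inner iterate; see [3] for a recent exposition. Li et al. [4] and Beznosikov and Gasnikov [5] analyzed restarts from the last iterate.

To avoid tuning the step size, Tan et al. [6] brought the Barzilai-Borwein (BB) rule [7] into variance reduction. Versions for SARAH followed in [8–10]. The MB-SARAH-BB method of Yang, Wang, Peng and Zhou [11] uses a convex combination of the two BB steps [12] and restarts from the last iterate. Their main theorem [11, Theorem 1] assumes that the batch size $b\ge2$ and the epoch length $m$ satisfy

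$$\frac{\delta\kappa^2b}{m}\le1-\frac{\kappa b}{m},\qquad\text{where }\delta=\frac{n-b}{n-1},\tag{2}$$

and asserts that the outer iterates obey

$$\mathbb E\|\nabla P(\tilde w_k)\|^2\le b^{-k}\|\nabla P(\tilde w_0)\|^2.\tag{3}$$

**This assertion is false in general, and what we prove is a corrected version.** The argument in [11] has two invalid steps. Its Lemma 2 replaces the step size by an upper bound in a descent term. Its Lemma 4 equates the expected squared gradient at the last iterate with the average over the epoch.

The closest valid argument we know is that of [5], which builds on [1]. For single samples and a fixed step $\eta$, it bounds the recursive gradient and its error separately and obtains the factor $2(1-\mu\eta)^m+2L\eta/(2-L\eta)$. This exceeds $1$ when $m\mu\eta\le1/2$, a case that the range of BB steps includes once $\kappa\ge2b$. The bound in [4] has the same limitation. We borrow this splitting and the use of cocoercivity from [1, 5]. We derive both bounds from one computation and keep the cross term, which gives a contraction however short the step is.

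The contributions are the following.

1) We prove linear convergence under (2), and we obtain (3) when $b\ge\kappa\ln(6b-5)$ (Theorem 1). Unlike the argument in [11], the proof needs no function values, double sums, averaging over the epoch, or imported lemma on SARAH.

2) We show that the BB rule gives the rate $17/(b\sqrt\tau)$ whatever the condition number (Theorem 2).

3) We show that (3) can fail whenever $b<\frac\kappa2\ln b$ (Example 1). For small $\tau$ it fails even with an arbitrary constant in front (Theorem 3).

Section 2 describes the algorithm and Section 3 proves the convergence results. Section 4 gives the counterexamples, and Section 5 concludes.

## 2 The Algorithms

Throughout, $2\le b\le n$, and $P_S=\frac1{|S|}\sum_{i\in S}f_i$ for a set of indices $S$.

### 2.1 The MB-SARAH Method

An epoch with starting point $w_0$ and step size $\eta$ sets $v_0=\nabla P(w_0)$ and then, for $t=1,\dots,m$,

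$$w_t=w_{t-1}-\eta v_{t-1},\qquad v_t=v_{t-1}+\nabla P_{S_t}(w_t)-\nabla P_{S_t}(w_{t-1}).\tag{4}$$

The $S_t$ are independent, uniformly random subsets of $\{1,\dots,n\}$ of size $b$. The vector $v_m$ does not affect $w_m$ and serves only in the analysis.

### 2.2 Barzilai-Borwein Step Size

Given the displacement $s=w_m-w_0$ and the gradient change $y=\nabla P(w_m)-\nabla P(w_0)$ of an epoch, put

$$\alpha^{BB1}=\frac{\|s\|^2}{\langle s,y\rangle},\qquad\alpha^{BB2}=\frac{\langle s,y\rangle}{\|y\|^2},\qquad\alpha=\tau\alpha^{BB1}+(1-\tau)\alpha^{BB2}.\tag{5}$$

If $s=0$ the quotients are undefined, and any $\alpha\in[1/L,1/\mu]$ may be used.

### 2.3 The MB-SARAH-BB Method

**Algorithm 1** (MB-SARAH-BB [11])

**Input:** $\tilde w_0\in\mathbb R^d$, $\eta_1>0$, $m$, $b$, and $\tau\in(0,1]$.

For $k=1,2,\dots$:

1. Run (4) from $w_0=\tilde w_{k-1}$ with $\eta=\eta_k$.
2. Set $\tilde w_k=w_m$.
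3. Set $\eta_{k+1}=b\alpha/m$, with $\alpha$ from (5).

#### 2.3.1 Basic Assumption

**Assumption 1.** *Each $f_i$ is convex with an $L$-Lipschitz gradient, and $P$ is $\mu$-strongly convex.*

**Remark 1.** In [11], $L$ is introduced as a Lipschitz constant of $\nabla P$ only. However, Lemma 3 there is adapted from [2], where $L$ is common to all components. Example 2 shows that the method can diverge under (2) if $L$ refers only to $P$.

We use two textbook inequalities [13, Section 2.1]. The first holds for every convex $L$-smooth $f$, and so for $f_i$, $P_S$ and $P$:

$$\begin{aligned}\|\nabla f(w)-\nabla f(w')\|^2&\le L\langle\nabla f(w)-\nabla f(w'),w-w'\rangle,\\ \mu\|w-w'\|^2&\le\langle\nabla P(w)-\nabla P(w'),w-w'\rangle.\end{aligned}\tag{6}$$

We also use the variance of a sample mean. Let $\xi_1,\dots,\xi_n$ have mean $\bar\xi$, and let $\xi_S$ be their mean over a uniformly random subset of size $b$. Then

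$$\mathbb E\|\xi_S-\bar\xi\|^2=\frac\delta b\,\sigma^2,\qquad\sigma^2=\frac1n\sum_{i}\|\xi_i\|^2-\|\bar\xi\|^2.\tag{7}$$

This follows by expanding the square, since two centred vectors drawn without replacement have expected inner product $-\sigma^2/(n-1)$.

## 3 Convergence Analysis

Section 3.1 contains the whole proof of linear convergence. Section 3.2 is a supplement that removes $\kappa$ from the rate. Within an epoch we write

$$g_t=\nabla P(w_t),\qquad z_t=g_t-v_t,\qquad x=m\mu\eta.$$

### 3.1 Convergence Results for Strongly Convex Functions

We start with the usual bounds on BB steps, as in [6].

**Lemma 1.** *Under Assumption 1, for all $k\ge2$,*

$$\frac b{mL}\le\eta_k\le\frac b{m\mu}.\tag{8}$$

*Proof.* By (6) and the Cauchy–Schwarz inequality, $1/L\le\alpha^{BB2}\le\alpha^{BB1}\le1/\mu$. □

**Lemma 2.** *Let Assumption 1 and (2) hold. An epoch from a fixed $w_0$ with $0<\eta\le b/(m\mu)$ satisfies*

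$$\mathbb E\|g_m\|^2\le\rho(x)\|g_0\|^2,\qquad\text{where }\rho(x)=e^{-x}+\frac5{6b}\left(1-e^{-x}\right)<1.$$

*Proof.* We have $x\le b$, and (2) gives $L\eta\le\kappa b/m\le1$. Fix $t\ge1$ and let $\mathbb E_t$ denote expectation over $S=S_t$ given the past. Put

$$\xi_i=\nabla f_i(w_{t-1})-\nabla f_i(w_t),\qquad q=\langle\bar\xi,v_{t-1}\rangle.$$

Then $v_t=v_{t-1}-\xi_S$ and $z_t=z_{t-1}+\xi_S-\bar\xi$. Since $w_{t-1}-w_t=\eta v_{t-1}$, the second line of (6) gives $q\ge\mu\eta\|v_{t-1}\|^2$. By Cauchy–Schwarz, this implies $\|\bar\xi\|^2\ge\mu\eta q$. The first line of (6), together with (7), now gives

$$\|v_t\|^2\le\|v_{t-1}\|^2-(2-L\eta)\langle\xi_S,v_{t-1}\rangle\le\|v_{t-1}\|^2,\tag{9}$$

$$\mathbb E_t\|z_t\|^2\le\|z_{t-1}\|^2+\frac\delta b(L-\mu)\eta\,q.\tag{10}$$

Thus in conditional mean $\|v\|^2$ loses at least $(2-L\eta)q\ge\mu\eta\|v_{t-1}\|^2$. Also, (2) gives $2-L\eta\ge2(1-\kappa b/m)\ge2\delta\kappa^2b/m$. Hence the gain in (10) is at most $\varepsilon(2-L\eta)q$, where

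$$\varepsilon=\frac{\kappa-1}{\kappa^2}\cdot\frac x{2b^2}\le\frac x{8b^2}.$$

Since $v_0=g_0$ and $z_0=0$, it follows that

$$\mathbb E\|v_m\|^2\le e^{-x}\|g_0\|^2,\qquad\mathbb E\|z_t\|^2\le\varepsilon\left(\|g_0\|^2-\mathbb E\|v_t\|^2\right)\quad(0\le t\le m).\tag{11}$$

If $g_0=0$, the epoch does not move. Otherwise let $a=\mathbb E\|v_m\|^2/\|g_0\|^2$. Then $a\le e^{-x}\le1/(1+x)$, so $xa\le1-a$. Applying Cauchy–Schwarz to the cross term in $\|g_m\|^2=\|v_m+z_m\|^2$, we get

$$\frac{\mathbb E\|g_m\|^2}{\|g_0\|^2}\le a+2\sqrt{\varepsilon a(1-a)}+\varepsilon(1-a)\le a+\Big(\frac1{\sqrt2}+\frac18\Big)\frac{1-a}b\le\rho(x).$$

The last step uses $1/\sqrt2+1/8<5/6$ and $a\le e^{-x}$. □

**Theorem 1.** *Let Assumption 1 and (2) hold, let $\tau\in(0,1]$, and let $\eta_1$ lie in the interval (8). Then MB-SARAH-BB satisfies*

$$\mathbb E\|\nabla P(\tilde w_k)\|^2\le\gamma^k\|\nabla P(\tilde w_0)\|^2,\qquad\gamma=e^{-b/\kappa}+\frac5{6b}\left(1-e^{-b/\kappa}\right)<1.$$

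*In particular, (3) holds whenever $b\ge\kappa\ln(6b-5)$.*

*Proof.* The step $\eta_k$ is determined before epoch $k$, and $b/\kappa\le m\mu\eta_k\le b$ by (8). Apply Lemma 2 conditionally on the earlier epochs. Since $\rho$ is decreasing, each epoch contracts by $\rho(b/\kappa)=\gamma$. Finally, $\rho(x)\le1/b$ is equivalent to $e^x\ge6b-5$. □

**Remark 2.** For arbitrary $\eta_1>0$, the same proof gives $\mathbb E\|\nabla P(\tilde w_k)\|^2\le\gamma^{k-1}\mathbb E\|\nabla P(\tilde w_1)\|^2$. Linear convergence therefore holds for every input.

**Remark 3.** The computation in [11] proceeds as if every step equalled $b/(m\mu)$. For that step $x=b$, and $e^b\ge6b-5$ for all $b\ge2$. So in that case Lemma 2 proves (3) for the last iterate and for every $\kappa$.

### 3.2 Convergence Results Independent of the Condition Number

Theorem 1 uses only the range of the BB steps. The rule itself gives more, because an epoch that ends with a large gradient tends to lengthen the next step. To exploit this, we track the squared gradient divided by the step size.

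**Lemma 3.** *In the setting of Lemma 2, the next step size $\eta_+=b\alpha/m$ satisfies*

$$\mathbb E\,\frac{\|g_m\|^2}{\eta_+}\le\frac{17}{b\sqrt\tau}\cdot\frac{\|g_0\|^2}{\eta}.$$

*Proof.* Let $T=m\eta$. Let $G$, $V$ and $Z$ be the root mean squares of $\|g_t\|$, $\|v_t\|$ and $\|z_t\|$ over $0\le t<m$. Smoothness and $L\eta\le1$ give

$$P(w_t)-P(w_{t+1})\ge\eta\langle g_t,v_t\rangle-\frac\eta2\|v_t\|^2=\frac\eta2\left(\|g_t\|^2-\|z_t\|^2\right).$$

By convexity, $P(w_0)-P(w_m)\le\|g_0\|\|s\|$. Summing over $t$ therefore gives $G^2\le2\|g_0\|\|s\|/T+Z^2$. By (9), $\|v_m\|\le V\le G+Z$. Hence, on every sample path,

$$\|g_m\|\le\sqrt{2\|g_0\|\|s\|/T}+2Z+\|z_m\|.\tag{12}$$

Multiplying $\alpha\ge\tau\alpha^{BB1}$ by $\alpha\ge\alpha^{BB2}$, and using the familiar identity $\alpha^{BB1}\alpha^{BB2}=\|s\|^2/\|y\|^2$, gives $\|s\|/\alpha\le\|y\|/\sqrt\tau$. This also holds when $s=0$. Moreover, $T/\alpha\le TL=\kappa x$. So (12) implies

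$$\sqrt{T/\alpha}\,\|g_m\|\le\tau^{-1/4}\sqrt{2\|g_0\|\|y\|}+\sqrt{\kappa x}\,\big(2Z+\|z_m\|\big).$$

Lemma 2 gives $\mathbb E\|y\|\le2\|g_0\|$. By (11), both $\mathbb EZ^2$ and $\mathbb E\|z_m\|^2$ are at most $\varepsilon\|g_0\|^2$, and $\kappa x\varepsilon\le x^2/(2b^2)\le1/2$. Minkowski's inequality yields

$$\mathbb E\Big[\frac T\alpha\|g_m\|^2\Big]\le\Big(2\tau^{-1/4}+\frac3{\sqrt2}\Big)^2\|g_0\|^2\le\frac{17}{\sqrt\tau}\|g_0\|^2.$$

Since $T/\alpha=b\eta/\eta_+$, the lemma follows. □

**Theorem 2.** *Let Assumption 1 and (2) hold, let $\tau\in(0,1]$, and let $0<\eta_1\le b/(m\mu)$. Then MB-SARAH-BB satisfies*

$$\mathbb E\|\nabla P(\tilde w_k)\|^2\le\frac b{m\mu\eta_1}\Big(\frac{17}{b\sqrt\tau}\Big)^k\|\nabla P(\tilde w_0)\|^2.$$

*Proof.* Apply Lemma 3 conditionally in each epoch to bound $\mathbb E\big[\|\nabla P(\tilde w_k)\|^2/\eta_{k+1}\big]$. Then use $\eta_{k+1}\le b/(m\mu)$. □

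This bound is useful when $b\sqrt\tau>17$. Its prefactor equals $1$ for $\eta_1=b/(m\mu)$ and is at most $\kappa$ on the interval (8).

## 4 Counterexamples

### 4.1 The Batch Size and the Smoothness Constant

**Example 1.** Let every $f_i$ equal $P(u_1,u_2)=(u_1^2+\kappa u_2^2)/2$, so that $\mu=1$ and $L=\kappa$. Take $\tilde w_0=(1,0)$, $\eta_1=b/(mL)$ and any $\tau$. Then

$$\frac{\|\nabla P(\tilde w_1)\|^2}{\|\nabla P(\tilde w_0)\|^2}=\Big(1-\frac b{m\kappa}\Big)^{2m}\longrightarrow e^{-2b/\kappa}\qquad(m\to\infty).$$

If $b<\frac\kappa2\ln b$, then for all large $m$ condition (2) holds and (3) fails. Since $\ln(6b-5)\le3\ln b$, the threshold in Theorem 1 is sharp within a factor of $6$. A concrete instance is $n=b=2$, $\kappa=8$, $m=16$, where (2) holds and the ratio is $(63/64)^{32}>1/2$.

**Example 2.** Let $d=1$, $n=100$, $f_1(w)=50w^2$ and $f_i=0$ for $i>1$. Then $P(w)=w^2/2$. If $L$ referred only to $P$, we could take $L=\mu=1$, and $b=3$, $m=6$ would satisfy (2). With $\eta_1=1/2$, all steps equal $1/2$.

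With probability $0.97^5$, none of $S_1,\dots,S_5$ contains the index $1$, and then $w_6=-2w_0$. Since $4\cdot0.97^5>3$, we get $\mathbb E\,\tilde w_k^2\ge3^k\tilde w_0^2$. The method diverges in mean square.

### 4.2 The Parameter $\tau$

Example 1 concerns only the first epoch. The next result shows that the rate $1/b$ also fails asymptotically, even for $\eta_1=b/(m\mu)$. For an earlier strongly convex function built to defeat the plain BB method, see [14].

**Theorem 3.** *Fix $2\le b\le n$ and $d\ge1$. Let $\mu=1$, $L=\kappa=16b^2d$ and $0<\tau\le1/L$. Take any $m\ge2bL$ satisfying (2) and any $0<\eta_1\le b/m$. Then there are a problem in $\mathbb R^d$ satisfying Assumption 1 and a starting point such that MB-SARAH-BB is deterministic and*

$$\|\nabla P(\tilde w_k)\|^2\ge e^{-16b(k-1)/d}\,\|\nabla P(\tilde w_1)\|^2>0\qquad\text{for all }k\ge1.$$

*Proof.* Let every $f_i$ equal $P(u)=\sum_{j=1}^d\phi_j(u_j)$, so that each epoch consists of $m$ gradient steps. Start at $0$, with $\phi_j'(0)=1$ for all $j$.

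We build the continuous functions $\phi_j'$ along the trajectory. In each epoch we choose $h_j\in\{1,L\}$ and give $\phi_j'$ the slope $h_j$ on the interval that coordinate $j$ traverses. Then $y_j=h_js_j$, so the next step size depends only on the part already built and satisfies (8).

Each inner step multiplies the $j$-th partial derivative by $1-\eta h_j\in[1/2,1)$. The partial derivatives thus stay positive and the coordinates strictly decrease, so intervals from different epochs do not overlap. Outside these intervals we use the slope $1$. The resulting $P$ is $1$-strongly convex and $L$-smooth.

In the first epoch choose all $h_j=L$. Then $m\eta_2=b/L$, and the entries of $\nabla P(\tilde w_1)$ are equal and positive. In each later epoch, let $J$ index a largest entry of the initial gradient $g$. Choose $h_J=L$, and $h_j=1$ for $j\ne J$.

We claim that $b/L\le m\eta_k\le2b/L$ for all $k\ge2$. This holds for $k=2$. If it holds in some epoch, then

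$$s_J^2\ge\frac{(1-e^{-b})^2\|g\|^2}{dL^2}\ge\frac{\|g\|^2}{2dL^2},\qquad\sum_{j\ne J}s_j^2\le(m\eta_k)^2\|g\|^2\le\frac{4b^2\|g\|^2}{L^2}.$$

So $r=\sum_{j\ne J}s_j^2/s_J^2\le8b^2d=L/2$, and

$$\alpha^{BB1}=\frac{1+r}{L+r}\le\frac1L+\frac12,\qquad\alpha^{BB2}=\frac{L+r}{L^2+r}\le\frac3{2L}.$$

Hence $1/L\le\alpha\le3/(2L)+\tau/2\le2/L$, which proves the claim.

Finally, $1-u\ge e^{-2u}$ on $[0,1/2]$. Each epoch after the first therefore multiplies the product of the partial derivatives by at least $e^{-2m\eta_k(L+d)}\ge e^{-8b}$. Apply the arithmetic-geometric mean inequality to the squared partial derivatives at $\tilde w_k$. It is an equality at $\tilde w_1$, so the stated bound follows. □

For $d>16b/\ln b$, Theorem 3 excludes every bound of the form $Cb^{-k}$, even with $C$ depending on the problem. Since $16b/d=256b^3/\kappa$, it also shows that for fixed $b$ no rate valid for all $\tau$ can be better than $1-O(1/\kappa)$. Theorem 1 attains this order.

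## 5 Conclusions

The rate $1/b$ stated in [11, Theorem 1] does not hold in general. Linear convergence of MB-SARAH-BB does hold under Assumption 1 and the same parameter condition, and it follows from one estimate for a single epoch. That estimate recovers the rate $1/b$ above a threshold on $b$ that is sharp up to an absolute constant. For every condition number the rate is at most $17/(b\sqrt\tau)$, and some dependence on $\tau$ is necessary.

We have not determined whether $17$ can be replaced by $1$ in Theorem 2 when $\tau=1$. The adaptive-sampling and non-strongly convex variants in [11] are not treated here.
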